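# Exact Weighted Matching in General Graphs in $\tilde O(m^{1/3}n^{4/3})$ Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A maximum weight matching of a general graph can be approximated to within any fixed factor $1-\epsilon$ in linear time. For the exact problem with large integer weights, the $\tilde O(m\sqrt n)$ bound of Gabow and Tarjan has stood since 1991. Here $m$ and $n$ count edges and vertices.**

**We give a Las Vegas algorithm that finds a maximum weight matching, or a minimum cost perfect matching, of a simple graph with integer weights in $[-N,N]$ in $m^{1/3}n^{4/3}\log^{O(1)}(nN)$ expected time. For polynomially bounded weights this is a polynomial improvement whenever $m\ge n^{5/4+\Omega(1)}$. It is near-linear when $m=\Theta(n^2)$ and polynomially below $n^2$ when $m\le n^{2-\Omega(1)}$. The algorithm uses no matrix multiplication, interior point method or expander decomposition.**

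***Keywords*—graph, matching, scaling, random sampling**

## I. Introduction

Edmonds [10] showed that weighted matching in general graphs can be solved in polynomial time. For decades the bounds for this problem kept pace with those for its bipartite and unweighted cases. Both cases now have almost-linear time algorithms, and the general weighted problem has been left behind.

*Algorithms:* Gabow [12] implemented Edmonds's algorithm in $O(mn+n^2\log n)$ time. For integer weights bounded by $N$, Gabow and Tarjan [13] gave an $\tilde O(m\sqrt n)$ scaling algorithm, which Duan, Pettie and Su [9] sharpened to $O(m\sqrt n\log(nN))$. The other known improvements depend linearly on $N$. They are the $\tilde O(Nn^\omega)$ algorithm of Cygan, Gabow and Sankowski [6] and the reduction of maximum weight matching (MWM) to $N$ cardinality problems [22]. There is also a quantum algorithm with running time $\tilde O(nm^{2/3})$ [20].

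The bipartite problem is a case of minimum cost flow. It takes $m^{1+o(1)}$ time for polynomially bounded weights [3], and there is a combinatorial algorithm that is almost linear on dense graphs [16]. For cardinality matching in general graphs, the $O(m\sqrt n)$ bound [19] was recently improved to $n^{2+o(1)}$ by Li, Li and Zhang [17] and to $m^{1+o(1)}$ in [21].

*Approximation Algorithms:* Duan and Pettie [7] found the first near-linear time $(1-\epsilon)$-approximation for MWM, and later reduced the time to $O(m\epsilon^{-1}\log\epsilon^{-1})$ [8]. They point out in [7] that their scaling technique does not give exact solutions. In an exact algorithm, iterations of their kind are efficient only while many vertices are free.

*New Results:* We solve the exact problem, on simple graphs with integer weights in $[-N,N]$, in $m^{1/3}n^{4/3}\log^{O(1)}(nN)$ expected time. The output is always optimal. At $m=n^{3/2}$, for example, the exponent falls from $2$ to $11/6$. Up to logarithmic factors the bound is also at most the quantum bound of [20]. We do not improve on [13] when $m\le n^{5/4}$.

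*Technical Challenges:* With $k$ free vertices we want to run about $k$ Edmonds searches without reading the whole graph each time. We therefore let each search violate dual constraints, provided that each edge is satisfied *on average*. An edge that has been slack earns a tolerance and is rarely examined afterward.

Blossoms cause three difficulties.

1. They make us examine edges whose slack has not changed. We pay for this work with a small credit to the edges that leave big blossoms.
2. An average of blossom duals is not nested, so no search can continue from it. We use the average only to prove that one ordinary search will make progress.
3. Blossoms inherited from one scale obstruct the next. We dissolve the largest and solve the others recursively.

The closest earlier work is [17], which builds on Li's flow algorithm [18]. It samples edges according to variables that rise and fall with a sequence of unweighted barriers, and it treats large and small blossoms differently. We have to handle distances as well, and the partial credit is what takes us below $n^2$.

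Several other ingredients are borrowed. Section II adapts the small-weight algorithm of [7] and its precursor [13]. Dissolving large blossoms, and postponing a few vertices at each scale, come from [9]. Doubling prices along paths is from [1], [15]. Lemma 4 is a deletion argument in the style of [5], and Lemma 6 uses the amortizations of [2], [11].

*Some Applications:* Christofides's $3/2$-approximation [4] runs in $\tilde O(n^2)$ expected time on a metric given as an integer matrix. For real weights, rounding to multiples of $\epsilon w_{\max}/n$ gives a $(1-\epsilon)$-MWM in $m^{1/3}n^{4/3}\log^{O(1)}(n/\epsilon)$ expected time.

*Definitions and Conventions:* We give each vertex a *stub*, an edge with only one end. Stubs count as edges, so $m\ge n$. A matching may contain stubs, and the vertices it misses are *free*. We seek a perfect matching of minimum cost under $w$, and call that cost $\mathrm{OPT}$. For MWM, negate the weights and give stubs cost $0$. For ordinary perfect matching, give stubs cost $nN+1$.

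An *augmenting path* $P$ for $M$ is a simple alternating path that starts at a free vertex and ends either at another free vertex or with a stub. The stub may be matched or unmatched. Thus $M\oplus P$ is a matching that also covers the one or two *free ends* of $P$. An edge *leaves* a vertex set if it has exactly one end in the set; this includes the stubs of the set.

We write $f(X)=\sum_{x\in X}f(x)$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The notation $\tilde O$ hides powers of $\log(nN)$, and $C$ denotes sufficiently large constants. Powers of two may have negative exponents.

*Overview:* Section II defines a *phase* and implements one in $\tilde O(mn/k)$ time. Section III develops the sampled searches. Section IV uses them to implement a phase in $\tilde O(n\sqrt{m+nk})$ expected time. Section V assembles phases into an exact algorithm.

## II. Many Free Vertices

*Preliminaries:* We use Edmonds's blossoms. A vertex is a trivial blossom. A nontrivial blossom $B$ is an odd cycle of smaller blossoms joined by *blossom edges*. The matching pairs up all vertices of $B$ but one, the *base*, along blossom edges. A matched edge leaving $B$ is its *base edge*.

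The nontrivial blossoms form a nested family $\Omega$. Maximal blossoms, trivial or not, are *root blossoms*, and shrinking them gives the *contracted graph*. Every matching of the contracted graph lifts to the original graph by moving bases.

A *state* consists of $M$, $\Omega$, duals $y$ and $z$, working costs $c$, and a *pad* $p(e)$ on each edge. The pad is an extra price for removing a matched edge from $M$. The *slack* of an edge is
$$s(uv)=c(uv)-y(u)-y(v)+2\sum_{B\in\Omega:\,u,v\in B}z(B).$$
For the stub $e$ at $v$ it is $c(e)-y(v)$. An edge of slack zero is *tight*.

**Property 1.** (States)

1. $z\ge0$, $s\ge 0$ and $c\le w$.
2. Matched edges and blossom edges are tight.
3. $p\ge0$, and $p$ is zero except on base edges of root blossoms.

The *value* of a state is $\mathrm{val}=y(V)-\sum_B z(B)(|B|-1)$. Its *debt* is the maximum of $(w-c)(M')$ over all matchings $M'$.

To *lower* a root blossom $B$ by $a$ is to subtract $a$ from $y(v)$ for each $v\in B$, and from $z(B)$ if $B$ is nontrivial. This adds $a$ to the slack of the edges leaving $B$, changes no other slack, and reduces the value by $a$. *Raising* is the reverse. To *dissolve* $B$ is to lower it by $z(B)$, reduce the cost of its base edge so that the edge stays tight, and remove $B$ from $\Omega$.

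Let $\kappa_B(M')\ge0$ be $(|B|-1)/2$ minus the number of edges of $M'$ with two ends in $B$. For an augmenting path $P$, put $\kappa_B(P)=\kappa_B(M\oplus P)$. The *length* of $P$ is
$$\Lambda(P)=s(P\setminus M)+p(P\cap M)+2\sum_B z(B)\kappa_B(P).$$

**Lemma 1.** *Let $M'$ be a matching with free set $U'$, and let $P$ be an augmenting path for $M$.*

1. *$c(M')+y(U')=\mathrm{val}+s(M')+2\sum_Bz(B)\kappa_B(M')$. For $M'=M$ the right side is $\mathrm{val}$. Hence $\mathrm{val}\le\mathrm{OPT}$, and if $M$ is perfect then $\mathrm{OPT}\le w(M)\le \mathrm{val}+\mathrm{debt}$.*
2. *$\Lambda(P)=c(P\setminus M)-(c-p)(P\cap M)-y(\text{free ends of }P)$, even if some unmatched edges have negative slack.*
3. *At most $2\kappa_B(P)+[\mathrm{base}(B)\in P]$ edges of $P\setminus M$ leave a blossom $B$. If $P$ meets $B$, some edge of $P$ leaves $B$.*

*Proof:* Part 1 is the definition of slack, summed over $M'$. Part 2 is the difference between Part 1 for $M\oplus P$ and Part 1 for $M$.

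For Part 3, exactly $2\kappa_B(P)+1$ vertices of $B$ are not paired inside $B$ by $M\oplus P$. The edges in question cover distinct ones, and if the base is off $P$ it is a further one. Finally, a path that meets $B$ and never leaves it would have two free ends in $B$, which is impossible. ■

### A. The Search

We use Edmonds's search, modified for pads. Root blossoms are *outer*, *inner* or *unlabeled*. The labeled ones form alternating trees rooted at the free root blossoms, which are outer.

As time passes, outer blossoms are raised and inner ones are lowered at unit rate. The base edge of a childless inner blossom would gain slack. Instead its cost and its pad both decrease, at the rate that keeps it tight. There are three kinds of events.

1. **Grow.** An unlabeled blossom joined to an outer one by a tight unmatched edge becomes inner. An unlabeled blossom joined to an inner one by a matched edge of pad zero becomes outer.
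2. **Meet.** A tight unmatched edge joins two outer blossoms, or a matched edge of pad zero joins two inner ones. Within one tree this creates an outer blossom with $z=0$. Between two trees it ends the search with an augmenting path. So does a tight unmatched stub at an outer blossom, or a matched stub of pad zero at an inner one.
3. **Expand.** A nontrivial inner blossom with $z=0$ is replaced by its children. Those on the even path from the entry point to the base stay in the tree, and the others become unlabeled.

Among the available events we always take the first in a fixed order of edges and blossoms. Outer vertices remain outer. Consequently, *once an edge has an outer end, its slack never increases.*

**Lemma 2.** *A search preserves Property 1. Suppose it runs for time $t$ with $k$ free vertices.*

1. *The length of every augmenting path falls by $t$ or by $2t$. A path found at time $t$ had initial length at most $2t$.*
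2. *If a total pad of $a$ is consumed, the value rises by $kt-a$ and the debt by at most $a$.*
3. *Suppose that $c-p$ consists of multiples of $2\theta$, that $y$ and $z$ consist of multiples of $\theta$, and that the $y$-values of free vertices agree modulo $2\theta$. Then events occur only at multiples of $\theta$, and the same conditions hold at those times.*
4. *There are $O(n)$ events. The search takes $\tilde O(n+m')$ time on $m'$ edges, even if edges of nonnegative slack are supplied while it runs.*

*Proof:* An event occurs before any slack, pad or $z$-value can become negative. The search fixes $c-p$ and raises each free vertex by $t$, and a path it finds has final length zero. So Parts 1 and 2 follow from Lemma 1.

For Part 3, the ends of a tight edge of pad zero have equal $y$-values modulo $2\theta$. Hence so do all labeled vertices. The slacks and pads that fall at rate two are therefore multiples of $2\theta$. Every other quantity is a multiple of $\theta$.

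For Part 4, each initial blossom is labeled by Grow at most once and is expanded at most once, and $O(n)$ blossoms are created. The data structures are described in the appendix. ■

### B. Phases

**Definition 1.** Consider a state with no pads and $k\ge2^{14}$ free vertices, and let $D$ be a power of two. A *phase of duration $D$* produces a state with no pads and at most $k$ free vertices. It has one of two outcomes.

- *Primal:* The number of free vertices falls by $\Omega(k/\log n)$. The loss in value and the rise in debt are $O(kD\log n)$.
- *Dual:* The value rises by at least $kD/32$, and the debt rises by at most $kD/1024$.

Moreover, for every $v$ and $\tau$, the sum of $z(B)$ over blossoms $B\ni v$ with $|B|>\tau$ rises by at most $2D$.

**Lemma 3.** *A phase can be performed in $\tilde O(mn/k)$ time.*

*Proof:* Let $\theta$ be the largest power of two with $12n\theta\le kD/1024$. Round each $y(v)$ down, and each sum $\sum_{B'\supseteq B}z(B')$ up, to a multiple of $2\theta$. Choose new costs $c'$ so that each slack is the old slack rounded down to a multiple of $2\theta$. Then $c-10\theta\le c'\le c$, and the value falls by at most $10n\theta$. Set $c=c'$ and repeat the following $D/\theta$ times.

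1. Dissolve root blossoms with $z=0$ until there are none. Reset $c(e)=c'(e)$ on all unmatched edges of the contracted graph.
2. Let $H$ be the contracted graph of tight edges, without the blossoms whose base edge has a positive pad. In $H$, give each unmatched stub a private free end and delete each matched stub. Find a maximal set of disjoint augmenting paths of $H$, which takes linear time [13, §8]. Flip the corresponding alternating paths, stubs included. Give each newly matched edge of the contracted graph a pad of $2\theta$.
3. Search for time $\theta$.

No covered vertex becomes free. At all times $c-p\in\{c',c'-2\theta\}$ on each edge, so Lemma 2(3) applies, and Step 3 processes events only at time zero.

Step 3 finds no augmenting path. No blossom is expanded at time zero, so such a path would be a path of the contracted graph. It would avoid the blossoms used in Step 2, whose base edges are now padded. That contradicts maximality.

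Finally discard the pads. The debt has risen by at most $12n\theta$. Suppose $k'$ vertices remain free; each has been raised by $D$. Apply Lemma 1(1) to the final matching, both in the rounded state and in the final state. This shows that the value has risen overall by at least $k'D-12n\theta$. The outcome is primal if $k'\le k/2$, and dual otherwise. ■

## III. Searching with Tolerances

Fix a state $\sigma_0$ without pads, a duration $D$, a number $T\le n$, an integer $b\ge1$ and a number $\gamma\in(0,1]$. A blossom is *small* if it has at most $b$ vertices, and *big* otherwise.

We run $T$ *rounds*. Each round starts from a state obtained from $\sigma_0$ by lowering root blossoms by at most $3TD$ in total. In obtaining it, root blossoms with $z=0$ may be removed, and $c$ and $p$ may change on $M$. The starting state may depend on earlier rounds. The round searches a copy of this state, with perturbed costs, until it finds a path or reaches time $D$.

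### A. The Algorithm

Let $\lambda=\lceil C\log n\rceil$, and let $\rho$ be the largest power of two that is at most $D/(288\lambda n)$. Let $\ell(e)$ be the slack of $e$ in $\sigma_0$. Edges with $\ell(e)>2D$ keep positive slack in every round, and we ignore them.

Matched edges, stubs, blossom edges of $\sigma_0$, and edges inside small blossoms of $\sigma_0$ are given to every search unchanged. There are $O(nb)$ of them. Let $F$ be the set of remaining edges.

For $e\in F$, let $\hat\ell(e)$ be the least number $\rho2^i\ge\ell(e)$ with $i\ge0$. Put $\hat s(e)=s(e)+\hat\ell(e)-\ell(e)$. The edge has a counter $j(e)\in\{0,\dots,J\}$, initially $0$, where $J=\lambda^2$. Its *tolerance* is
$$\delta(e)=\rho\,2^{\lfloor j(e)/\lambda\rfloor}.$$

*The perturbation.* In each round $e$ is replaced by random parallel *copies*. For each $i=0,\dots,\lceil\log m\rceil$ independently, with probability $2^{-i}$, there is a *level-$i$ copy*. Its cost is chosen so that its slack is $\hat s(e)+2^{-i}\delta(e)$.

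The *violation* of $e$ is $\nu(e)=\hat s(e)^-$ at the end of the round. The level-0 copy always exists, so $\nu(e)\le\delta(e)$.

*Measuring a round.* The following quantities count all changes since $\sigma_0$, including those that produced the starting state.

- $Y(v)$ is the net change made to $y(v)$ while the root blossom of $v$ was small.
- $L(u,v)$ is the total lowering of big blossoms that contain exactly one of $u,v$.
- $R(u,v)$ is the total raising of such blossoms.

Call $e=uv\in F$ *exceptional* in a round if $u$ and $v$ enter a common small blossom. Such a blossom is new, so it is outer and survives the round. Hence each round has at most $nb$ exceptional edges. At all times
$$\hat s(e)\ge\hat\ell(e)-Y(u)-Y(v)+L(u,v)-R(u,v),\tag{1}$$
with equality unless $e$ is exceptional.

At the end of the round, define the *displacement*, *activity* and *gain* of $e$ by
$$d(e)=|Y(u)+Y(v)-\hat\ell(e)|+L(u,v)+R(u,v),$$
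$$\alpha(e)=\min\{1,d(e)/\delta(e)\},$$
$$g(e)=\min\{d(e),\ \hat s(e)+\gamma L(u,v)+\gamma R(u,v)\}.$$
The terms with $\gamma$ are the credit for leaving big blossoms. By (1), $g^-\le\min(d,\nu)$.

If $e$ is not exceptional, then $d\le|\hat s|+2(L+R)$. Since $\hat s+2\nu=|\hat s|$, we get $g+2\nu\ge\gamma d/2$. Therefore
$$\alpha(e)\le\frac2\gamma\Big(\min\{1,g^+/\delta\}+2\nu/\delta\Big).\tag{2}$$

*Batches and groups.* Orient $F$ arbitrarily. We keep $F$ partitioned into *batches*. The edges of a batch have the same *type* $(\hat\ell,\delta)$, and the batch has an integer *rank*.

A batch is a bipartite graph, in which $uv$ joins a left node for $u$ to a right node for $v$. Its nodes are partitioned into *groups*, with no edge between different groups. The *volume* of a set of nodes is the sum of their degrees in the batch. Initially there is one batch of each type, with rank $0$ and a single group.

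Place a left node $u$ at position $Y(u)-\hat\ell$ and a right node $v$ at position $-Y(v)$. For two nodes, let $d$ be the distance between their positions plus $L+R$. This is a pseudometric, and it extends the displacement.

*After a round.* We process each batch as follows.

1. Take three independent, uniformly shifted grids of spacing $\delta$. The first cuts the line of positions. For the second, give each big blossom that was lowered by $a$ the interval $(h,h+a]$, where $h$ is the total lowering of its proper ancestors. *Select* the blossom if its interval contains a grid point. Use the third grid in the same way for the raised big blossoms. Two nodes share a *cell* if the first grid does not separate them and their vertices lie in the same selected blossoms.
2. In each group, call the nodes outside the cell of largest volume *strays*. Scan their edges. *Cut* those that join different cells, removing them from the batch. Split the group into its cells.
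3. Update the counter of each cut edge. If $g>0$, attempt an increment with probability $\min\{1,g/\delta\}/(65\alpha)$. If $g<0$, attempt a decrement with probability $g^-/(\delta\alpha)$. An attempt to leave $\{0,\dots,J\}$ has no effect.

The cut edges from all batches then form new batches of rank $0$, one for each type. While two batches have equal type and rank, we merge them into one batch of the next rank. Every new or merged batch has a single group. Ranks are $O(\log n)$, so there are $O(\log^3n)$ batches.

The intervals of the lowered blossoms that separate two vertices together form an interval of length between $L/2$ and $L$. The same holds for $R$. Hence, given the outcome of the search,
$$\tfrac15\min\{1,d/\delta\}\le\Pr[\text{two nodes are in different cells}]\le\min\{1,d/\delta\}.\tag{3}$$

*During a round.* Copies are generated only on demand. At each level $i$, every node walks through its edge list by geometric jumps, landing on each entry independently with probability $2^{-i}$. The first of an edge's two nodes to land on it or pass over it decides whether the copy exists. A copy found in this way is supplied to the search. A node is *open* at level $i$ until it has run off its list.

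The *pressure* of a left node $u$ and a right node $v$ is $Y(u)+Y(v)+R(u,v)-\hat\ell$. Before any event is processed, and before time advances further, we apply the following rule exhaustively.

> Suppose a left node and a right node of one group are both open at level $i$ and have pressure at least $2^{-i}\delta$. Suppose also that their vertices lie in different root blossoms, at least one of which is outer. Then each of the two nodes makes one jump.

The two nodes need not be adjacent. An undecided copy has two open nodes, and by (1) their pressure is at least $-\hat s(e)$. So every copy is supplied before it can cause an event or acquire negative slack. The search therefore runs exactly as if all copies had been drawn in advance.

### B. The Analysis

**Lemma 4.** *In each round, given the past, $\mathbb E\sum_{e\in F}\nu(e)/\delta(e)=O(n)$.*

*Proof:* Fix $e$ and the copies of all other edges. Let $\nu_0$ be the violation of $e$ in the run where $e$ has no copies. Say that $e$ is *used* if one of its copies causes an event.

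If $e$ is not used, the two runs agree, so $\nu=\nu_0$. If $e$ is first used through its level-$i$ copy, the runs agree until that moment. Then $\hat s(e)=-2^{-i}\delta$ and $e$ has an outer end, so $\nu_0\ge2^{-i}\delta\ge\nu$. In both cases $\nu\le\min(\nu_0,\delta)$.

Suppose $\nu_0>\delta/m$, and take the least $i$ with $2^{-i}\delta<\nu_0$. The level-$i$ copy exists with probability at least $\frac12\min(1,\nu_0/\delta)$. If it exists then $e$ is used, since otherwise the copy would end with negative slack. Hence in every case
$$\mathbb E[\nu/\delta]\le2\Pr[e\text{ is used}]+1/m.$$
Only $O(n)$ edges are used, by Lemma 2(4). ■

Write $g_r$ for the gain in round $r$.

**Lemma 5.** *With probability at least $1/2$, every $e\in F$ satisfies $\sum_rg_r(e)\ge-35\lambda T\rho$.*

*Proof:* Fix $e$. Let $A$ be the sum of its tolerances over the rounds in which its counter is incremented. Let $B$ be the same sum over the rounds in which a decrement is attempted. Let $\bar A$ and $\bar B$ be the corresponding sums of conditional expectations, each conditioned on everything up to the end of that round's search. By (3),
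$$\bar A\le\tfrac1{65}\sum_r g_r^+,\qquad \bar B\ge\tfrac15\sum_r g_r^-.$$

Every effective decrement undoes an earlier increment, so $B\le2A+T\rho$. Let $\Delta$ be the largest tolerance that $e$ reaches. If $\Delta>\rho$, then at least $\lambda$ increments were made at tolerance $\Delta/2$. Thus $\lambda\Delta\le2A+\lambda\rho$.

For each of the $O(\log n)$ possible values of $\Delta$, apply the martingale Chernoff bounds to the rounds with tolerance at most $\Delta$. Except with probability $O(\log n)\,e^{-\Omega(\lambda)}\le1/(2m)$, they give
$$A\le2\bar A+\lambda\Delta/8,\qquad\bar B\le2B+\lambda\Delta/8.$$
The first inequality implies $A\le3\bar A+\lambda\rho$. The second then implies $\bar B\le13\bar A+2T\rho+5\lambda\rho$. Hence $\sum g_r^-\le\sum g_r^++(10T+25\lambda)\rho$. A union bound over $F$ finishes the proof. ■

**Lemma 6.** *The $T$ rounds take $\tilde O\big((m+Tn)/\gamma+Tnb\big)$ expected time.*

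*Proof:* We bound cuts, scans and jumps in turn.

*Cuts.* By (3), the expected number of cuts is at most the expected total activity. Exceptional edges contribute at most $Tnb$. An edge with $j=J$ has activity at most $1/T$, since $d=O(TD)$ and $\delta\ge\rho n^C$. For the other edges we use (2).

By (3) and Lemma 4, there are $O(Tn)$ decrements in expectation. Hence there are at most $mJ+O(Tn)$ increments in expectation. An edge with $j<J$ is incremented with probability at least $\min\{1,g^+/\delta\}/325$. So the right side of (2) has expected sum $\tilde O((m+Tn)/\gamma)$.

*Scans.* An edge scanned at a stray is either cut or moved to a group of at most half the volume. Between two cuts of an edge, its group is reset by merging $O(\log n)$ times. So the total volume of strays is $O(\log^2n)$ times the sum of $m$ and the number of cuts. This also pays for the merges.

*Jumps.* Define the *spread* of a group at the end of a round as
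$$\min_{x_0}\sum_x\deg(x)\min\{1,d(x,x_0)/\delta\},$$
where $x$ and $x_0$ range over its nodes. Draw two nodes of the group independently, in proportion to degree. By (3) they land in different cells with probability at least $\text{spread}/(5\cdot\text{volume})$. When they do, one of them is a stray. So the spread is at most ten times the expected volume of the strays.

Once one of two vertices is outer, their pressure never decreases. While they lie in different root blossoms, the outer one contributes rate $1$ and the other at least $-1$. In a common root blossom the rate is $2$ or $0$. So two nodes that jump together at level $i$ end the round at distance at least $2^{-i}\delta$.

One of these two nodes is then at distance at least $2^{-i-1}\delta$ from the minimizer $x_0$. Call such a node *far*. The number of applications of the rule is at most the number of jumps made by far nodes.

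A node $x$ can make at most $1+\mathrm{Bin}(\deg x,2^{-i})$ jumps. The expected excess of this number over $2^{1-i}\deg x$ is $O(1)$. The sum of $2^{1-i}\deg x$ over far nodes is at most four times the spread. Sum over levels, groups and rounds. Up to logarithmic factors, the expected number of jumps is at most $Tn$ plus the expected volume of strays.

The appendix shows that all remaining work in a round is $\tilde O(nb)$, plus $\tilde O(1)$ for each jump and each cut. ■

## IV. Few Free Vertices

We now need a way to put a price on a vertex, which may lie deep inside a blossom. To *charge* $v$ by $a$, lower the root blossom containing $v$ continuously, by $a$ in total. Whenever its $z$-value reaches zero, remove it from $\Omega$ and continue with the new root blossom of $v$. While a blossom is being lowered, decrease the cost of its base edge, if it has one, and increase the pad of that edge at the same rate.

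**Lemma 7.** *Charging preserves Property 1. Charges of total amount $Q$ reduce the value by $Q$, and they increase the debt and the total pad by at most $Q$ each. They shorten no augmenting path $P$. Afterward, $\Lambda(P)$ is at least the total charge made to the vertices of $P$.*

*Proof:* The first two sentences are immediate. Both $c-p$ on $M$ and $y$ can only fall, so Lemma 1(2) gives the third. No slack or pad ever decreases. While a vertex of $P$ is charged, some edge of $P$ leaves the lowered blossom, by Lemma 1(3). The slack or the pad of that edge grows at unit rate. ■

The next lemma concerns ordinary graphs, without stubs. Its proof is in the appendix.

**Lemma 8.** *Suppose a matching $M$ has a list of $q$ augmenting paths, and no vertex lies on more than $\chi$ of them. Then there is a matching with at least $|M|+2q/(3\chi)$ edges.*

### A. The Algorithm

Let $\sigma_0$ be the given state, and let $T$ be the largest power of two that is at most $k/2^{14}$. Put $b=\lceil\sqrt{m+Tn}/T\rceil$. Let $\gamma$ be the largest power of two that is at most $\min\{1,bT/n\}$.

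1. Run the $T$ rounds of Section III, each from the current state. When a round finds a path $P$, charge each $v\in P$ by $q(v)+\rho$, where $q(v)$ is the total charge made to $v$ so far. The matching is not changed.
2. If at least $T/2$ rounds found paths, return to $\sigma_0$ and use these paths to enlarge the matching, as described below.
3. Otherwise, let $\zeta_r(B)$ be the lowering plus the raising of the big blossom $B$ in round $r$, counted from $\sigma_0$. Let $x_r(v)=\gamma\sum\zeta_r(B)$, where the sum is over big blossoms with base $v$. Charge each $v$ by $\frac1T\sum_rx_r(v)$. Then search the whole graph, unperturbed, for time $D/16$, and discard the pads. If this search finds a path, start again from $\sigma_0$.

### B. The Analysis

**Lemma 9.** *This algorithm performs a phase in $\tilde O(n\sqrt{m+nk})$ expected time.*

*Proof:* Let $\Lambda_0$ denote length in $\sigma_0$, and let $\Lambda_r$ denote length at the start of round $r$. Copies cost more than the edges they replace. So a path $P$ found in round $r$ has $\Lambda_r(P)\le2D$. By Lemma 7, $\Lambda_0(P)\le2D$ and $q(P)\le2D$.

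Each round therefore charges at most $3D$, as Section III requires. Also $q(v)+\rho$ doubles whenever $v$ lies on a found path. So no vertex lies on more than $\chi=O(\log n)$ found paths.

*Step 2 has a primal outcome.* Starting from $\sigma_0$, dissolve any root blossom $B$ that has $\kappa_B(P)>0$ for some found path $P$. Continue until there is none. Since $\Lambda_0(P)\le2D$, the total lowering is at most $TD$. By Lemma 1(3), the unmatched edges of the found paths now have total slack at most $2TD+\chi TD$. Reduce their costs to make them tight. The loss in value and the rise in debt are $O(kD\log n)$.

Now $\kappa_B(P)=0$ for every root blossom $B$ and every found path $P$. By Lemma 1(3), at most one unmatched edge of $P$ leaves $B$. So if $P$ meets $B$, it does so in a single subpath, which contains the base. The found paths thus contract to tight augmenting paths, with at most $\chi$ through any vertex.

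Take two copies of the contracted graph formed by these paths and $M$. Replace each stub by an edge between the two copies of its end. A path that ends in a stub is completed by its mirror image. This graph has $\tilde O(n)$ edges, so a maximum cardinality matching takes $\tilde O(n^{3/2})$ time [19].

By Lemma 8, that matching leaves at most $2k-2T/(3\chi)$ vertices free. In one of the two copies it leaves at most $k-T/(3\chi)$. We lift the matching of that copy, all of whose edges are tight.

*Step 3 has a dual outcome.* At most $n/b$ big root blossoms exist at any time. Hence
$$x_r(V)\le\gamma(3TD+Dn/b)\le4TD,$$
and all charges together total at most $7TD$. Suppose the last search finds no path. By Lemmas 2 and 7, the debt rises by at most $14TD\le kD/1024$. The value rises by at least $kD/16-14TD\ge kD/32$.

It remains to show that the search finds no path when the event of Lemma 5 holds. Let $P$ be any augmenting path for $M$. Let $t_r$ be the time at which round $r$ ends, and let $z_r$ be the blossom duals at that time. Let $z_0$ be the blossom duals of $\sigma_0$.

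Apply Lemma 1(2) at the start and at the end of round $r$, with the unperturbed costs. Edges outside $F$ have nonnegative slack, and $\hat\ell-\ell\le\ell+\rho$. So
$$\Lambda_r(P)\ge t_r+\hat s(P\cap F)-\ell(P\cap F)-n\rho+2\sum_Bz_r(B)\kappa_B(P).\tag{4}$$

Next we bound the credits. A blossom is lowered by at most $z_0(B)$, and it is never lowered after being raised. Thus $\zeta_r(B)\le z_0(B)+z_r(B)$. By Lemma 1(3) and $\gamma\le1$,
$$\gamma\sum_{uv\in P\cap F}\big(L(u,v)+R(u,v)\big)\le2\sum_B\big(z_0(B)+z_r(B)\big)\kappa_B(P)+x_r(P).\tag{5}$$
We also have $\ell(P\cap F)+2\sum_B z_0(B)\kappa_B(P)\le\Lambda_0(P)$. Together with (4) and (5), this gives
$$\Lambda_r(P)+\Lambda_0(P)+x_r(P)\ge t_r+g_r(P\cap F)-n\rho.\tag{6}$$

Let $\Lambda^*$ denote length after all the charges, and average (6) over the rounds. By Lemma 7, each of the three terms on the left has average at most $\Lambda^*(P)$. More than half of the rounds have $t_r=D$. So Lemma 5 gives
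$$3\Lambda^*(P)>D/2-36\lambda n\rho\ge3D/8.$$
Every augmenting path is therefore longer than $D/8$. By Lemma 2(1), a search of duration $D/16$ finds none.

Each attempt thus succeeds with probability at least $1/2$. Only the last search raises any $z$-value of the actual state, so the last condition of Definition 1 holds. Since $m+Tn=O(n^2)$, our choice of $b$ and $\gamma$ makes the bound of Lemma 6 equal to $\tilde O(n\sqrt{m+Tn})$. ■

## V. A Scaling Algorithm

We use Lemma 3 when $k\ge(m^2/n)^{1/3}$, and Lemma 9 otherwise. In both cases a phase takes $\tilde O(m^{1/3}n^{4/3})$ expected time.

### A. The Algorithm

The procedure $\mathrm{Solve}(G,w,\eta)$ returns a state with a perfect matching and debt at most $\eta$. Let $S\ge8$ be a global upper bound on the number of scales in any call. We will see that $S=O(\log N+\log^2n)$ suffices.

In a call with $n$ vertices, put $\tau=n/S^2$ and $k_0=CS^2$. A nontrivial blossom is *large* if it has more than $\tau$ vertices.

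Let $W\ge1$ bound the absolute values of the costs. Start with $M=\Omega=\emptyset$, $c=w$ and $y=-W$. Let $\Gamma$ be the least power of two that is at least $2nW$. One *scale* consists of the following steps.

1. While there are $k>k_0$ free vertices, perform a phase. Its duration $D$ is the largest power of two that is at most $\Gamma/(Ck\log^3n)$.
2. *Postpone* each free vertex: reduce both $w$ and $c$ on its stub until the stub is tight, and match the stub. If $\Gamma\le\eta$, go to the final step.
3. Dissolve all large blossoms, from the top down.
4. Let $\eta'$ be the largest power of two that is at most $\Gamma/(32n)$. Round $y$ down to multiples of $\eta'$, obtaining $\bar y$. For each nontrivial root blossom $B$, call Solve on $G[B]$ with accuracy $\eta'$. In this call, two-ended edges have cost $w$, and the stub at $v$ has cost $\bar y(v)$.
5. Form a new state from the returned states, leaving out their stubs. Each trivial root blossom $v$ becomes a free vertex with dual $\bar y(v)$. All stubs, and all edges between different root blossoms of Step 4, get $c=w$. Halve $\Gamma$.

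*Final step.* Add back to $w$ and $c$ the amounts subtracted in Step 2 over all scales, and unmatch the affected stubs. At most $Sk_0$ vertices become free. Search and augment until the matching is perfect. Each search succeeds, because a free vertex has a stub.

### B. The Analysis

**Lemma 10.** *At the start of each scale, Property 1 holds and no blossom is large. The debt is at most $\Gamma/16$, and $\mathrm{OPT}-\mathrm{val}\le\Gamma$, both with respect to the current $w$. Solve returns a perfect matching with debt at most $\eta$.*

*Proof:* We use induction on $n$ and on the scales. The claims hold at the first scale.

Step 1 has $O(\log^2n)$ primal phases. By the choice of $D$, together they lose at most $\Gamma/16$ in value and add at most $\Gamma/16$ to the debt.

The value never exceeds $\mathrm{OPT}$, so the dual phases gain at most $2\Gamma$ in total. Hence there are $O(\log^3n)$ of them, and they add at most $2\Gamma/32$ to the debt.

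Over all phases $\sum kD=O(\Gamma)$, so $\sum D=O(\Gamma/k_0)$. There are at most $S^2$ minimal large blossoms, and every large blossom contains one. By the last condition of Definition 1, the large blossoms have total $z$-value $O(S^2\Gamma/k_0)\le\Gamma/16$.

After Step 2 the matching is perfect and the debt is at most $3\Gamma/16$. So $\mathrm{OPT}-\mathrm{val}\le3\Gamma/16$, by Lemma 1(1). The final step does not change the debt, which proves the last claim of the lemma.

Step 3 loses at most $\Gamma/16$ in value, and the rounding in Step 4 loses at most $n\eta'$. The restriction of $(\bar y,z)$ to $B$ is a feasible dual for the instance on $G[B]$. So its value is at most the optimum of that instance. The returned value is within $\eta'$ of that optimum. Hence the new state has
$$\mathrm{OPT}-\mathrm{val}\le3\Gamma/16+\Gamma/16+2n\eta'\le\Gamma/2.$$

The stub costs force the returned duals to be at most $\bar y\le y$. So the true stubs, and the edges between different root blossoms, have nonnegative slack. The new debt is at most $n\eta'\le(\Gamma/2)/16$. Every new blossom lies inside some $B$, and so is not large. ■

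**Theorem 1.** *Let $G$ be a simple graph with $n$ vertices, none of them isolated, $m$ edges, and integer weights in $[-N,N]$. A Las Vegas algorithm finds a maximum weight matching of $G$ in $m^{1/3}n^{4/3}\log^{O(1)}(nN)$ expected time. Within the same bound it finds a minimum cost perfect matching, or reports that none exists.*

*Proof:* Add stubs as in Section I and call Solve with $\eta=1/2$. By Lemmas 1 and 10, the result has $w(M)\le\mathrm{OPT}+1/2$. The costs are integers, so $M$ is optimal.

We first bound $S$. Within a call, $y(v)\le W$ because of the stubs. Also $y(V)\ge\mathrm{val}\ge-O(nW)$, since a scale loses only $O(\Gamma)$ in value. So $|y(v)|=O(nW)$, and the ratio $W/\eta$ grows by a factor $O(n^2)$ at each level of the recursion. There are at most $\log n$ levels, and a call has $O(\log(nW/\eta))$ scales. Thus $S=O(\log N+\log^2n)$ suffices. The appendix shows that all numbers have $S^{O(1)}$ bits.

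Apart from its recursive calls, a call takes $S^{O(1)}m^{1/3}n^{4/3}$ expected time. The recursive calls of one scale have sizes $(n_i,m_i)$ with $n_i\le\tau$, $\sum n_i\le n$ and $\sum m_i\le m$. By Hölder's inequality,
$$\sum_im_i^{1/3}n_i^{4/3}\le\tau^{2/3}m^{1/3}n^{2/3}=S^{-4/3}m^{1/3}n^{4/3}.$$
Over $S$ scales this sums to at most half of $m^{1/3}n^{4/3}$. So the cost decreases geometrically with the depth of the recursion. ■

## VI. Conclusion

Exact weighted matching in general graphs, with polynomially bounded integer weights, can be solved polynomially faster than $m\sqrt n$ when $m\ge n^{5/4+\Omega(1)}$. On dense graphs it can be solved in near-linear time. The algorithm is randomized and is not strongly polynomial, and we have not tried to reduce its many logarithmic factors.

An almost-linear bound at every density remains open. A nearer goal is $\tilde O(n\sqrt m)$. The only obstacle in our analysis is the term $Tn/\gamma$ in Lemma 6. It arises because the edges lose tolerance at the full rate but may regain it only at rate $\gamma$.

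## Appendix

*Proof of Lemma 8:* Let
$$x=\mathbf 1_M+\frac2{3\chi}\sum_P\big(\mathbf 1_{P\setminus M}-\mathbf 1_{P\cap M}\big).$$
Its entries sum to $|M|+2q/(3\chi)$. It is nonnegative, and it has degree at most one at every vertex. By Edmonds's theorem [10], it is a convex combination of matchings provided that every odd set $X$ spans weight at most $(|X|-1)/2$.

Suppose $j$ vertices of $X$ are not paired inside $X$ by $M$. Then $j$ is odd, and $M$ has $(|X|-j)/2$ edges inside $X$. Flipping a path that contains $i$ of these $j$ vertices increases the number of edges inside $X$ by at most $\lfloor i/2\rfloor$. If $j=1$, there is no increase. If $j\ge3$, the paths add weight at most $\frac2{3\chi}\cdot\frac{j\chi}2=j/3\le(j-1)/2$. ■

*Implementing a search:* We follow the approach of [14]. Order the vertices so that every initial blossom is an interval. A root blossom that is not outer is always an initial blossom. All its vertices have been lowered by the same amount during the search, and we store that amount with the blossom.

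All outer vertices rise at the same rate. So for a non-outer vertex $v$, the edges joining it to outer vertices never change their order by slack. We keep the best such edge $uv$ for each $v$ in a segment tree. Its key is the constant $c(uv)-(y(u)-t)-y_{\mathrm{start}}(v)$. A range minimum then gives the next Grow event on an unmatched edge for each unlabeled blossom.

An edge between two outer blossoms, or a stub at an outer vertex, has a fixed event time. The edge is discarded if its ends are merged first. Each inner blossom has one event time for its $z$-value and one for its pad. All event times are kept in a heap, with ties broken by the fixed order. An edge is handled only when it is supplied and when one of its ends becomes outer. Root blossoms change labels $O(n)$ times. This proves Lemma 2(4).

*Implementing a round:* Let $R(v)$ be the total raising of big blossoms that contain $v$, and let $h(v)=Y(v)+R(v)$. For vertices in different root blossoms, the pressure is $h(u)+h(v)-\hat\ell$. The rate of $h(v)$ is $1$ if $v$ is outer, $-1$ if $v$ is in a small inner root blossom, and $0$ otherwise. It changes $O(b)$ times in a round.

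For each group, level and side, we keep the open nodes in three priority queues, one for each rate. The outer nodes are further divided by root blossom, and we maintain the best node from each of the two best blossoms. When outer blossoms merge we rename all but the largest, so each vertex is renamed $O(\log n)$ times.

The next application of the jump rule in a group is then determined by $O(1)$ nodes, and its time is kept in the event heap. A vertex has $\tilde O(1)$ nodes. So the cost is $\tilde O(nb)$ for each round and $\tilde O(1)$ for each jump.

After a round, the cells are computed in $\tilde O(n)$ time for each batch. The values $\hat s$, $L$ and $R$ of a cut edge come from lowest common ancestor queries in the initial and final blossom forests.

Between rounds we store $y(v)-\sum_{B\ni v}z(B)$ in place of $y(v)$. A charge then costs $\tilde O(1)$, plus a total of $\tilde O(n)$ for removing blossoms. The part of a state that changes has size $O(n)$, and it is copied for each round.

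*Precision:* Costs, pads and duals are dyadic rationals of magnitude $2^{O(S)}$. The inputs to every call are multiples of $2^{-O(S)}$, and so are $\Gamma$, $D$, $\theta$, $\rho$ and $\gamma$.

By Lemma 2(3), a search adds at most one bit of precision. The rounds of a phase do not compound this, since the charges between them are multiples of $\rho$. Multiplying by $\gamma/T$ adds $O(\log n)$ bits.

A call performs $S^{O(1)}$ phases and final searches. So it needs at most $S^{O(1)}$ more bits than its recursive calls return. The inputs to those calls are rounded, and the recursion has depth at most $\log n$. Hence $S^{O(1)}$ bits suffice throughout. Grid shifts are drawn uniformly at the current precision, which keeps (3) exact.
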